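\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Nearly ultrametric subspaces of Hamming space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many points of the $q$-ary Hamming space can be chosen so that their distances agree with an ultrametric up to a factor $\alpha$. We prove that the maximum asymptotic rate of such a subspace lies between $1-c_q/\alpha$ and $1-1/\alpha$, where $c_q\le 2e$ and $c_q\to 1$ as $q\to\infty$. The upper bound is the capacity of an erasure channel, and improves on the bound $1-c/\alpha^2$ known in the binary case. For fixed $q$ and $\alpha=1+\epsilon$ with $\epsilon$ small, the rate lies between constant multiples of $\epsilon^2\ln(1/\epsilon)$ and $\epsilon^2\ln^2(1/\epsilon)$. It therefore exceeds the Gilbert-Varshamov rate of nearly equidistant codes by an unbounded factor. Finally, for every $q$ and almost every $\alpha>1$, it is strictly larger than the optimal rate of codes whose distances are all equal up to a factor $\alpha$.
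\end{abstract}

\maketitle

\section{Introduction}\label{s0}

The densest packings of hard spheres in a Hamming space of large dimension are unknown, even at the level of the exponential rate \cite{GV,MRRW}. In an ultrametric space the same problem is elementary, because two balls are either nested or disjoint. Ultrametric sets of strings also appear in physics as the states of mean-field spin glasses \cite{RTV}, and approximately ultrametric ones appear in coding theory as tree codes \cite{Sch}.

Ramezanpour and Zecchina \cite{RZ} proposed a link between the two packing problems. They noted that spheres of diameter $d=\delta n$ can be packed on the leaves of a regular tree of depth $n$ at the rate $1-\delta$, which is also the capacity of an erasure channel. Algebraic-geometry codes come within $1/(\sqrt q-1)$ of this rate \cite{TVZ}. This led them to suggest that such codes are packings in a very large subspace of the Hamming space which is effectively ultrametric.

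An exactly ultrametric subspace has a number of points that is only linear in $n$ \cite{BB,ABBW}, so some distortion of the distances must be allowed. This raises the question studied here: how large can a subspace be if its distances are ultrametric up to a factor $\alpha$?

We show that the answer is governed by the erasure channel. For every alphabet the rate of such a subspace is at most $1-1/\alpha$. The proof erases coordinates at random and compares two replicas of the erased string. In the other direction we obtain the rate $1-c_q/\alpha$, where $c_q$ is bounded and tends to $1$ for large alphabets. In particular, the least distortion of a subspace of the size proposed in Ref.~\cite{RZ} is $(1+o(1))\sqrt q$ for large $q$.

We then turn to small distortions, $\alpha=1+\epsilon$, with $q$ fixed. Here the best known codes with nearly equal distances have a rate of order $\epsilon^2$. We construct a hierarchy with about $\ln(1/\epsilon)$ levels, each of which carries a rate of this order. We also prove an upper bound of order $\epsilon^2\ln^2(1/\epsilon)$. One logarithm remains between the two bounds.

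Although the optimal rate of codes with distances equal up to a factor $\alpha$ is unknown, it can be compared with the ultrametric rate. We prove that it is strictly smaller for almost every $\alpha>1$, and for all sufficiently large $\alpha$.

Section \ref{s1} fixes the notation and reviews earlier bounds. The general upper and lower bounds are derived in Secs.~\ref{s2} and \ref{s3}. Small distortions are treated in Sec.~\ref{s4}, and the comparison with ordinary packings is made in Sec.~\ref{s5}. We close with open points in Sec.~\ref{s6}. Appendix \ref{app} proves a bound on nearly ultrametric sets in Euclidean space.

\section{Definitions and known results}\label{s1}

Let $\Lambda=\{0,\dots,q-1\}^n$ with $q\ge 2$, and let $D(\sigma,\sigma')$ be the Hamming distance. By a subspace we mean any subset of $\Lambda$. We write $V(r)$ for the number of points at distance at most $r$ from a given point, and $H$ for the binary entropy function in bits.

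An ultrametric is a metric $u$ with $u(\sigma,\sigma'')\le\max\{u(\sigma,\sigma'),u(\sigma',\sigma'')\}$. For $\alpha\ge1$, we call $S\subset\Lambda$ {\em $\alpha$-ultrametric} if there is an ultrametric $u$ on $S$ with
\begin{equation}\label{def}
D(\sigma,\sigma')\le u(\sigma,\sigma')\le \alpha D(\sigma,\sigma'),\qquad \sigma,\sigma'\in S .
\end{equation}
Replacing $u$ by $\min\{u,n\}$, we may always assume $u\le n$. For each $r\ge0$ the relation $u\le r$ is an equivalence relation. We call its classes {\em $r$-clusters}; they have Hamming diameter at most $r$. If $N_q(n,\alpha)$ is the largest size of an $\alpha$-ultrametric subspace, the maximum rate is
\begin{equation}
R_q^{U}(\alpha)\equiv\limsup_{n\to\infty}\frac1n\log_q N_q(n,\alpha).
\end{equation}

We call $S$ {\em $\alpha$-equilateral} if its largest distance is at most $\alpha$ times its smallest nonzero distance, and denote the corresponding rate by $R_q^E(\alpha)$. This is the case of a constant $u$, so $R^E_q\le R^U_q$. A packing of spheres of diameter $d$, that is, a code of minimum distance $d$, is $(n/d)$-equilateral. When $q$ is the square of a prime power, the codes of Ref.~\cite{TVZ} thus give
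\begin{equation}\label{TV}
R_q^E(1/\delta)\ge R^{TV}\equiv1-\delta-\frac1{\sqrt q-1}.
\end{equation}

We will use the map $\phi$ that sends a symbol $a$ to $\mathbf e_a/\sqrt2\in\mathbb R^q$, where the $\mathbf e_a$ are orthonormal. Applied to each coordinate, it gives
\begin{equation}\label{embed}
D(\sigma,\sigma')=\|\phi(\sigma)-\phi(\sigma')\|^2 .
\end{equation}
An ultrametric set in $\mathbb R^m$ has at most $m+1$ points \cite{BB,ABBW}. Hence $N_q(n,1)\le n(q-1)+1$.

Large nearly ultrametric subsets of general metric spaces are the subject of metric Ramsey theory \cite{BBM,BLMN,MN}. We need the following form of a theorem of Mendel and Naor \cite{MN}, due to Naor and Tao \cite{NT}: every metric space with $N$ points has an $\alpha$-ultrametric subset with at least
\begin{equation}\label{NT}
N^{1-2e/\alpha}
\end{equation}
points. The statement is trivial for $\alpha\le2e$. A loss of order $1/\alpha$ is known to be necessary for some spaces, such as paths and expanders \cite{BBM,BLMN}.

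For the Hamming space the best upper bound we are aware of is that of Bartal, Linial, Mendel and Naor \cite{BLMN}. It holds for all subsets that embed in Hilbert space with distortion $\alpha$, and gives
\begin{equation}\label{BLMN}
R_2^U(\alpha)\le1-\frac{c}{\alpha^2}
\end{equation}
with an absolute constant $c>0$. See Ref.~\cite{KK} for recent bounds with other target spaces.

For fixed $q$ and small $\epsilon$ one knows that
\begin{equation}\label{RE}
c\,\epsilon^2\le R_q^E(1+\epsilon)\le C\epsilon^2\ln\frac1\epsilon ,
\end{equation}
with constants depending on $q$. The left side is the Gilbert-Varshamov (GV) rate of random codes \cite{GV}. The right side has the order of the linear programming bound \cite{MRRW}, and follows from a rank argument of Alon \cite{Alon}. Bartal and Mendel \cite{BM} showed that every ultrametric on $N$ points embeds with distortion $1+\epsilon$ in an $\ell_p$ space of dimension $O(\epsilon^{-2}\ln N)$, which again corresponds to a rate of order $\epsilon^2$.

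\section{Upper bound: the erasure channel}\label{s2}

A code of minimum distance $d$ can be recovered from any $d-1$ erasures, and this gives the Singleton bound. An $\alpha$-ultrametric subspace may contain points at distance one. Nevertheless, it obeys asymptotically the Singleton bound for $d=n/\alpha$.

\begin{theorem}\label{t1}
There is an absolute constant $C$ such that, for all $n\ge1$, $q\ge2$ and $\alpha\ge1$,
\begin{equation}\label{upper}
\log_qN_q(n,\alpha)\le\left(1-\frac1\alpha\right)n+Cn^{4/5}\ln(2n).
\end{equation}
In particular, $R_q^U(\alpha)\le1-1/\alpha$.
\end{theorem}

Let $S$ satisfy Eq.~(\ref{def}) with $u\le n$, and set
\begin{equation}
\theta=n^{-1/5},\qquad r_0=\theta n,\qquad p=\frac1\alpha-2\theta .
\end{equation}
We may assume that $n$ exceeds an absolute constant and that $p>0$, since otherwise Eq.~(\ref{upper}) follows from $|S|\le q^n$. Then $\alpha\le n$.

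Choose $\sigma$ uniformly in $S$. Independently, form the set $\mathcal E$ of erased coordinates by including each coordinate with probability $p$, independently of the others. Let $B\subset S$ consist of the points that agree with $\sigma$ outside $\mathcal E$, and choose a replica $\sigma'$ uniformly in $B$. Given $\mathcal E$ and $B$, the points $\sigma$ and $\sigma'$ are independent and uniform in $B$. We shall estimate the distribution function
\begin{equation}
F(r)\equiv\mathrm{Prob}(U\le r),\qquad U\equiv u(\sigma,\sigma'),
\end{equation}
from both sides at $r=r_0$.

\subsection{Two replicas in the same cluster}

Fix $r>0$ and an $r$-cluster $K$. Let $\mathbf c=(\mathbf c_1,\dots,\mathbf c_n)$ and $\rho$ be the center and radius of the smallest Euclidean ball containing $\phi(K)$. We recall the argument for Jung's inequality. The center is a convex combination $\sum_j\lambda_j\phi(\tau_j)$ of points of $\phi(K)$ on the boundary of the ball, so
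\begin{equation}
2\rho^2=\sum_{j,k}\lambda_j\lambda_kD(\tau_j,\tau_k)\le r .
\end{equation}
For $\tau\in K$ define $\ell_i(\tau)$ as twice the squared distance between $\mathbf c_i$ and the $i$th block of $\phi(\tau)$. Since $\mathbf c_i$ is a convex combination of the vectors $\phi(a)$,
\begin{equation}\label{ell}
0\le\ell_i(\tau)\le2,\qquad\sum_i\ell_i(\tau)\le r,\qquad\sum_i\ell_i(\tau)^2\le2r .
\end{equation}
Doing this in every $r$-cluster defines $\ell_i$ on all of $S$, with no reference to $\mathcal E$. Put $Z=\sum_{i\in\mathcal E}\ell_i(\sigma)$.

Now condition on $\mathcal E$, on $B$, and on the event that both replicas lie in $K$. They are then independent and uniform in $B\cap K$, and can differ only on $\mathcal E$. Independent random vectors $Y,Y'$ with the same law satisfy $\mathbb E\|Y-Y'\|^2\le2\,\mathbb E\|Y-\mathbf y\|^2$ for every fixed $\mathbf y$. We apply this to each erased coordinate with $\mathbf y=\mathbf c_i$, and then average over the conditioning. The result is
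\begin{equation}\label{DZ}
\mathbb E\big[D(\sigma,\sigma')\,\mathbf 1_{U\le r}\big]\le\mathbb E\big[Z\,\mathbf 1_{U\le r}\big].
\end{equation}

Given $\sigma$ alone, $Z$ is a sum of independent terms. It is at most $r$ and its mean is at most $pr$. By Hoeffding's inequality \cite{Hoe} and Eq.~(\ref{ell}),
\begin{equation}
\mathrm{Prob}\big(Z>(p+\theta)r\big)\le e^{-\theta^2r}.
\end{equation}
We have $U\le\alpha D(\sigma,\sigma')$ and $\alpha(p+\theta)=1-\alpha\theta\le1-\theta$. So for $r_0\le r\le n$, Eq.~(\ref{DZ}) gives
\begin{equation}\label{contr}
\mathbb E\big[U\,\mathbf 1_{U\le r}\big]\le(1-\theta)\,rF(r)+\xi,\qquad\xi\equiv n^2e^{-n^{2/5}} .
\end{equation}
Thus replicas that share an $r$-cluster tend to share a smaller one.

\subsection{From large to small scales}

Define
\begin{equation}
\Psi(r)\equiv\xi+\int_0^rF(t)\,dt=\xi+rF(r)-\mathbb E\big[U\,\mathbf 1_{U\le r}\big].
\end{equation}
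By Eq.~(\ref{contr}), $\Psi(r)\ge\theta rF(r)$ on $[r_0,n]$. The function $\Psi$ is positive and Lipschitz, with $\Psi'=F$ almost everywhere. Integrating $(\ln\Psi)'\le1/(\theta r)$ gives $\Psi(r_0)\ge\theta^{1/\theta}\Psi(n)$. Moreover $\Psi(n)\ge\theta nF(n)=r_0$, and $\Psi(r_0)\le\xi+r_0F(r_0)$. Therefore
\begin{equation}\label{Flow}
F(r_0)\ge\theta^{1/\theta}-\xi/r_0 .
\end{equation}

On the other hand, for a given $\mathcal E$ the possible sets $B$ partition $S$ into at most $q^{n-|\mathcal E|}$ classes. An $r_0$-cluster has at most $V(r_0)\le(qn)^{r_0}$ points. Hence
\begin{equation}
\mathrm{Prob}(U\le r_0\,|\,\mathcal E)\le\sum_B\frac{|B|}{|S|}\,\frac{(qn)^{r_0}}{|B|}\le\frac{(qn)^{r_0}q^{n-|\mathcal E|}}{|S|}.
\end{equation}
The probability that $|\mathcal E|<(p-\theta)n$ is at most $e^{-2\theta^2n}$, so
\begin{equation}\label{Fup}
F(r_0)\le\frac{(qn)^{r_0}q^{n(1-p+\theta)}}{|S|}+e^{-2n^{3/5}} .
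\end{equation}
For large $n$, the error terms in Eqs.~(\ref{Flow}) and (\ref{Fup}) add up to less than half of $\theta^{1/\theta}=\exp(-\frac15n^{1/5}\ln n)$. We obtain
\begin{equation}
|S|\le2\,\theta^{-1/\theta}(qn)^{r_0}\,q^{n(1-1/\alpha+3\theta)},
\end{equation}
which proves Theorem \ref{t1}.

\section{Lower bound: separated clusters}\label{s3}

If $q\ge n$ is a prime power, a Reed-Solomon code of distance $\lceil n/\alpha\rceil$ attains the main term of Eq.~(\ref{upper}). For fixed $q$ and large $\alpha$, the codes of Eq.~(\ref{TV}) lose much more than $1/\alpha$. Replacing each codeword by a cluster removes this extra loss.

\begin{theorem}\label{t2}
For all $n\ge1$, $q\ge2$ and $\alpha\ge1$,
\begin{equation}
\log_qN_q(n,\alpha)\ge\left(1-\frac{c_q}\alpha\right)n,\qquad
c_q\equiv\min\left\{2e,\;1+\frac{\log_2\log_2q+4e}{\log_2q}\right\}.
\end{equation}
\end{theorem}

\subsection{Construction}

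The value $2e$ is Eq.~(\ref{NT}). For the second value we first make one step of the random ball carving of Refs.~\cite{CKR,MN}. Put
\begin{equation}
\kappa=\frac1{\log_2q},\qquad a=\lfloor\kappa n\rfloor,\qquad b=\lfloor n/\alpha\rfloor .
\end{equation}
Order the points of $\Lambda$ uniformly at random. For each $\sigma$, let $z(\sigma)$ be the first point within distance $a+b$ of $\sigma$. Keep $\sigma$ if $D(\sigma,z(\sigma))\le a$. This happens with probability $V(a)/V(a+b)$, so some ordering keeps at least this fraction of $\Lambda$. Fix such an ordering, and group the kept points by the value of $z$.

Suppose that $\sigma,\sigma'$ are kept and $D(\sigma,\sigma')\le b$. Then $z(\sigma)$ and $z(\sigma')$ are both within distance $a+b$ of both points, so they coincide. Thus points in different groups are at distance at least $b+1>n/\alpha$.

Each group $K$ has at most $V(a)$ points. By Eq.~(\ref{NT}) it has an $\alpha$-ultrametric subset with at least $|K|V(a)^{-2e/\alpha}$ points. Let $S$ be the union of these subsets. We use their ultrametrics, truncated at $n$, inside the groups, and set $u=n$ between groups. This is an ultrametric satisfying Eq.~(\ref{def}), and
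\begin{equation}
|S|\ge q^n\,\frac{V(a)}{V(a+b)}\,V(a)^{-2e/\alpha}.
\end{equation}
For integers $a\le r<n$ we have
\begin{equation}
\frac{V(r+1)}{V(r)}\le1+(q-1)\frac{n-r}{r+1}\le\frac{qn}{r+1}\le\frac q\kappa ,
\end{equation}
and the ratio is $1$ for $r\ge n$. Also $V(a)\le2^nq^a\le q^{2\kappa n}$. It follows that
\begin{equation}
\log_q|S|\ge n-\frac n\alpha\left(1+\log_q\frac1\kappa+4e\kappa\right),
\end{equation}
which proves Theorem \ref{t2}.

\subsection{Relation to the algebraic-geometry codes}

The subspace proposed in Ref.~\cite{RZ} has rate $1-1/(\sqrt q-1)$. For $q>4$, Theorems \ref{t1} and \ref{t2} show that this rate requires $\alpha\ge\sqrt q-1$, and is reached with $\alpha=c_q(\sqrt q-1)$. So such a subspace is far from ultrametric precisely when $q$ is large.

Ref.~\cite{RZ} also considers asking for ultrametricity only at distances below $d=\delta n$, with about $q^d$ points in each sphere. Theorem \ref{t1}, applied to the points of one sphere, shows that this still requires $\alpha\ge1/(1-\delta)$ as $n\to\infty$.

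A different form of the analogy does hold. A code attaining Eq.~(\ref{TV}) is itself $(1/\delta)$-ultrametric. By Theorem \ref{t1}, its rate is within $1/(\sqrt q-1)$ of the maximum over all subspaces with this distortion, whatever their tree structure.

\section{Small distortions}\label{s4}

For $\alpha=1+\epsilon$, Theorem \ref{t1} bounds the rate by $\epsilon$. When $q$ is fixed the true rate is much smaller than this, but it is of larger order than the GV rate in Eq.~(\ref{RE}).

\begin{theorem}\label{t3}
For each $q\ge2$ there are constants $c,C>0$, depending only on $q$, such that for $0<\epsilon\le1/200$,
\begin{equation}
c\,\epsilon^2\ln\frac1\epsilon\le R_q^U(1+\epsilon)\le C\epsilon^2\ln^2\frac1\epsilon .
\end{equation}
\end{theorem}

\subsection{A hierarchical construction}

The idea is that the overlap of two random subsets of density $x$ has variance of order $x^2n$. A deviation of size $\epsilon xn$ therefore has a cost of order $\epsilon^2n$, for every $x$ between $\epsilon$ and a constant. We place one level of the hierarchy at each of these scales and superpose the levels, much as in the generalized random energy model \cite{Der}.

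It is enough to use binary strings, which we identify with subsets of $[n]=\{1,\dots,n\}$. Fix $\epsilon$, let $n$ be large, and set
\begin{equation}
L=\left\lfloor\log_4\frac1\epsilon\right\rfloor,\qquad s=\left(\frac\epsilon{120}\right)^2,\qquad M=\lfloor e^{sn}\rfloor,\qquad n_{-1}=\lceil n/2\rceil .
\end{equation}
For $0\le j\le L$ let
\begin{equation}
m_j=4^j\lfloor\epsilon n/4\rfloor,\qquad w_j=m_0+\dots+m_j,\qquad n_j=n_{-1}+w_j .
\end{equation}
Then $m_0\ge\epsilon n/5$, $w_j\le n/3$ and $n/2\le n_j\le n$.

We build families $\mathcal F_j$ of $w_j$-element subsets of $[n_j]$, starting from $\mathcal F_{-1}=\{\emptyset\}$. Given $\mathcal F_{j-1}$, add the $m_j$ new elements of $[n_j]\setminus[n_{j-1}]$ to each of its members, and call the result $\mathcal F'$. Take independent uniform permutations $\pi_1,\dots,\pi_M$ of $[n_j]$, and put
\begin{equation}
\mathcal F_j=\pi_1\mathcal F'\cup\dots\cup\pi_M\mathcal F' .
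\end{equation}
Each copy $\pi_k\mathcal F'$ is isometric to $\mathcal F_{j-1}$, so only the distances between different copies need attention.

By induction, each member of $\mathcal F'$ is a disjoint union of pieces labeled by a depth $a=0,\dots,j$. The piece of depth $a$ has $4^{-a}m_j$ elements, and takes at most $M^a$ different values over the family. For pieces $A,A'$ of depths $a,b$ and for $k\ne l$, the overlap $X=|\pi_kA\cap\pi_lA'|$ is hypergeometric with mean $\mu=4^{-a-b}m_j^2/n_j$. Such a variable satisfies $\mathrm{Prob}(|X-\mu|\ge t)\le2\exp[-t^2/(2\mu+2t/3)]$ \cite{JLR}. Consequently,
\begin{equation}
\mathrm{Prob}\big(|X-\mu|\ge\sqrt{2\mu\lambda}+\lambda\big)\le2e^{-\lambda},\qquad\lambda\equiv(a+b+3)sn .
\end{equation}
For given $a,b$ there are at most $M^{a+b+2}$ choices of $k,l,A,A'$. The probability that any of these deviations occurs is thus at most $2(L+1)^2e^{-sn}<1$. We fix permutations for which none occurs.

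Let $x,y$ belong to different copies. Summing over their pieces and using $n_j\ge n/2$, we find
\begin{equation}\label{dev}
\left|\,|x\cap y|-\frac{w_j^2}{n_j}\right|\le2m_j\sqrt s\sum_{a,b\ge0}2^{-a-b}\sqrt{a+b+3}+(j+1)^2(j+3)\,sn .
\end{equation}
The double sum is at most $4\sqrt5<9$ by Jensen's inequality. Also $(j+1)^2(j+3)\le4^{j+1}=4m_j/m_0$. So the right side of Eq.~(\ref{dev}) is at most $(18\sqrt s+20s/\epsilon)m_j\le\epsilon m_j/6$. Since $D(x,y)=2w_j-2|x\cap y|$, we obtain
\begin{equation}
|D(x,y)-\Delta_j|\le\frac\epsilon3\Delta_j,\qquad
\Delta_j\equiv\frac{2w_jn_{-1}}{n_{-1}+w_j}\ge m_j .
\end{equation}
In particular the copies are disjoint, and $|\mathcal F_L|=M^{L+1}$.

A member of $\mathcal F_L$ is specified by the copy chosen at each step. For two members, let $j$ be the largest step at which the choices differ, and set $u=(1+\epsilon/3)\Delta_j$. This is an ultrametric because $\Delta_j$ increases with $j$. It satisfies Eq.~(\ref{def}) with $\alpha=(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. Therefore
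\begin{equation}
R_q^U(1+\epsilon)\ge\frac{(L+1)s}{\ln q}\ge\frac{\epsilon^2\ln(1/\epsilon)}{2\cdot10^4\ln q}.
\end{equation}

\subsection{Upper bound}

One could split the tree into levels of ratio $1+\epsilon$ and apply the equilateral bound to each. There are about $1/\epsilon$ such levels within a factor two in distance, so this gives no improvement on Theorem \ref{t1}. The following lemma shows that all these levels together obey a bound of the same order as a single one.

\begin{lemma}\label{l1}
Let $0<\epsilon\le1/200$ and let $m\ge m_0(\epsilon)$. Let $P\subset\mathbb R^m$ be a finite set with an ultrametric $u$ such that, for some $r>0$ and all distinct $x,y\in P$,
\begin{equation}
\|x-y\|^2\le u(x,y)\le(1+\epsilon)\|x-y\|^2,\qquad r/2\le u(x,y)\le r .
\end{equation}
Then $\ln|P|\le3\cdot10^4\,m\,\epsilon^2\ln(1/\epsilon)$.
\end{lemma}

The proof is in Appendix \ref{app}. To apply the lemma, let $S\subset\Lambda$ be $(1+\epsilon)$-ultrametric. Inside an $r$-cluster, choose one point from each $(r/2)$-cluster. By Eq.~(\ref{embed}), the images of these points under $\phi$ satisfy the hypotheses with $m=qn$. This bounds the number of $(r/2)$-clusters in an $r$-cluster.

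We start from $r=n$, where $S$ is a single cluster, and halve $r$ a total of $I=\lceil2\log_2(1/\epsilon)\rceil$ times. The remaining clusters have at most $V(\epsilon^2n)\le2^{nH(\epsilon^2)}q^{\epsilon^2n}$ points each. For large $n$ this gives
\begin{equation}
\frac1n\ln|S|\le3\cdot10^4\,qI\epsilon^2\ln\frac1\epsilon+H(\epsilon^2)\ln2+\epsilon^2\ln q ,
\end{equation}
and completes the proof of Theorem \ref{t3}.

\section{Comparison with ordinary packings}\label{s5}

Theorem \ref{t3} compares ultrametric subspaces with the best known codes. They can also be compared with the best possible ones.

\begin{theorem}\label{t4}
Fix $q\ge2$. Then $R_q^U(\alpha)>R_q^E(\alpha)$ for almost every $\alpha>1$, and for every sufficiently large $\alpha$. If $q$ is a prime power and $\alpha$ is sufficiently large, $R^U_q(\alpha)$ also exceeds the maximum rate of $\alpha$-ultrametric subspaces that are linear over $\mathbb F_q$.
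\end{theorem}

\subsection{Almost every distortion}

Fix $\alpha>1$. For small $x>0$ let $w=\lfloor xn\rfloor$. Choose greedily a set $\mathcal B$ of binary strings of weight $w$ with mutual distances at least $2w/\alpha$. Each choice excludes at most $2^w2^{nH(x/\alpha)}$ strings, so
\begin{equation}
\frac1n\log_2|\mathcal B|\ge h(x)-o(1),\qquad h(x)\equiv H(x)-H(x/\alpha)-x .
\end{equation}
As $x\to0$ we have $h(x)\sim(1-1/\alpha)\,x\log_2(1/x)$, and so $h(x)/x\to\infty$. The set $\mathcal B$ is $\alpha$-equilateral, which shows in passing that $R_q^E(\alpha)>0$.

The function $R_q^E$ is monotone, and hence differentiable almost everywhere. At a point of differentiability there is a constant $J$ with $R_q^E(\alpha-\eta)\ge R_q^E(\alpha)-J\eta$ for all small $\eta>0$. Take $\eta$ so small that also $J\eta<R_q^E(\alpha)/2$. For infinitely many $n$ there is an $(\alpha-\eta)$-equilateral set $\mathcal C$ of rate at least $R_q^E(\alpha)-J\eta-o(1)$. If $d$ is its minimum distance, then $|\mathcal C|\le V(\alpha d)$. So for large $n$ we have $d\ge\delta_0n$, where $\delta_0>0$ depends only on $q$ and $\alpha$.

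Now choose $x=\eta\delta_0/(2+2\alpha)$ and let $S=\mathcal C+\mathcal B$, with addition modulo $q$. Distances within one translate of $\mathcal B$ lie in $[2w/\alpha,2w]$. Distances between different translates lie in $[d-2w,(\alpha-\eta)d+2w]$. Our choice of $x$ ensures that
\begin{equation}
(\alpha-\eta)d+2w\le\alpha(d-2w).
\end{equation}
Thus the translates are disjoint, and $S$ is $\alpha$-ultrametric, with $u=2w$ inside a translate and $u=(\alpha-\eta)d+2w$ otherwise. It follows that
\begin{equation}
R_q^U(\alpha)\ge R_q^E(\alpha)-J\eta+\frac{h(x)}{\log_2q}.
\end{equation}
Since $x$ is proportional to $\eta$, the right side exceeds $R_q^E(\alpha)$ for small $\eta$.

\subsection{Large distortions}

By Theorem \ref{t2}, it suffices to show that equilateral and linear subspaces have rate at most $1-c\ln\alpha/\alpha$ for large $\alpha$, with $c>0$ depending on $q$.

An $\alpha$-equilateral set with at least $q^{n/2}$ points has diameter at least $\gamma n$, where $\gamma>0$ depends only on $q$. Its minimum distance is then at least $\gamma n/\alpha$. By the Hamming bound, its rate is at most $1-H(\gamma/2\alpha)/\log_2q+o(1)$.

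Next let $S$ be linear and $\alpha$-ultrametric. Put $r=n/(4\alpha)$, and let $S_0$ be the span of the words of $S$ of weight at most $r$. Every word of $S_0$ is joined to $0$ by steps of length at most $r$ in $S$. By the ultrametric inequality, its weight is at most $\alpha r=n/4$. The average weight in $S_0$ is $1-1/q$ times the size of its support, so at least $n/2$ coordinates lie outside this support. Distinct strings of weight at most $r/2$ on those coordinates belong to distinct cosets of $S$. Hence the rate of $S$ is at most $1-H(1/4\alpha)/(2\log_2q)+o(1)$. This proves Theorem \ref{t4}.

\section{Conclusion}\label{s6}

The ultrametric packing rate $1-\delta$ of Ref.~\cite{RZ} bounds the rate of every subspace of the Hamming space that is ultrametric up to a factor $1/\delta$. The loss $\delta$ is correct within a factor $2e$ for all alphabets, and within a factor tending to one for large alphabets. For a fixed alphabet, a hierarchy of distances allows a strictly larger rate than a single scale at almost every distortion.

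Two gaps remain. First, for fixed $q$ we have not determined the asymptotic value of $\alpha[1-R_q^U(\alpha)]$; in the binary case we only place it between $1$ and $2e$. Second, the bounds of Theorem \ref{t3} differ by a factor $\ln(1/\epsilon)$. This is the same factor that separates the GV and linear programming bounds in Eq.~(\ref{RE}). In particular, we have not proved that $R_q^U(1+\epsilon)/R_q^E(1+\epsilon)$ diverges as $\epsilon\to0$. It does so if the GV order is correct for nearly equidistant codes.

\appendix

\section{Nearly ultrametric sets in Euclidean space}\label{app}

Here we prove Lemma \ref{l1}. As in Alon's argument for equilateral sets \cite{Alon}, we use the low rank of entrywise powers of a Gram matrix. A hierarchy needs a different origin at each node of the tree. We handle this with a Gaussian kernel, which does not depend on the origin, and remove its off-diagonal blocks one node at a time. The procedure is modeled on successive gentle measurements of quantum states \cite{Win}. Quantum channels were recently used to bound the rates of ordinary codes in Ref.~\cite{AG}.

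We write $\|A\|_1$ for the sum of the singular values of a matrix. It is at most $\sqrt{\mathrm{rank}\,A}$ times the Frobenius norm.

\subsection{Preparing the tree}

Rescale so that $r=1$. Euclidean distances in $P$ then lie between $1/2$ and $1$, so $|P|\le5^m$ by comparing volumes. Round each nonzero value of $u$ up to an integer power of $1+\epsilon$. The result is an ultrametric $v$ with
\begin{equation}
(1-2\epsilon)\,v(x,y)\le\|x-y\|^2\le v(x,y).
\end{equation}
Its nonzero values lie in $[1/2,1]$, and their number is at most a constant $L$ depending only on $\epsilon$.

A {\em node} is a ball $K$ of $v$ with at least two points. Let $\Delta$ be the largest value of $v$ on $K$. The {\em children} of $K$ are the classes of the relation $v<\Delta$. Each point belongs to at most $L$ nodes.

Put $k=\lceil1/\epsilon\rceil$. There is a subset $Q\subset P$ with $|Q|\ge k^{-L}|P|$ in which every node has at least $k$ children. This follows by induction on the number of values of $v$: prune each child of the root, and if there are fewer than $k$ children keep only the largest pruned child. We may assume $|Q|\ge2$, and from now on all nodes are nodes of $Q$.

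In a node $K$, choose $z_1,\dots,z_k$ from different children, and let $c$ be their mean. Define $g(x)=k^{-1}\sum_i\|x-z_i\|^2$ and $\bar g=k^{-1}\sum_ig(z_i)$. A point $x\in K$ shares its child with at most one $z_i$, so $g(x)$ and $\bar g$ lie in $[(1-3\epsilon)\Delta,\Delta]$. From the identity
\begin{equation}
2\langle x-c,y-c\rangle=g(x)+g(y)-\bar g-\|x-y\|^2
\end{equation}
we obtain, for $x,y$ in different children of $K$,
\begin{equation}\label{center}
(1-6\epsilon)\Delta\le2\|x-c\|^2\le(1+3\epsilon)\Delta,\qquad|2\langle x-c,y-c\rangle|\le6\epsilon\Delta .
\end{equation}
The cosine of the angle between $x-c$ and $y-c$ is therefore at most $7\epsilon$ in absolute value.

\subsection{Separating the children of a node}

Consider the matrix
\begin{equation}
G(x,y)=e^{-\beta\|x-y\|^2},\qquad\beta\equiv10^4\epsilon^2m ,
\end{equation}
indexed by $Q$. Its restriction $G_K$ to a node can be expanded around the center of that node:
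\begin{equation}
G_K=\sum_{j\ge0}G_j,\qquad
G_j(x,y)=e^{-\beta\|x-c\|^2-\beta\|y-c\|^2}\,\frac{(2\beta\langle x-c,y-c\rangle)^j}{j!}.
\end{equation}
Each $G_j$ is positive semidefinite and has rank at most $\binom{m+j-1}j$. Let $t=\beta\Delta$, so that $\beta/2\le t\le\beta$. Write $G_K=W_K+T_K$, where $W_K$ collects the terms with $|j-t|\le7\epsilon t$. We need three estimates.

First, the numbers $G_j(x,x)$ form a Poisson distribution in $j$ with mean $2\beta\|x-c\|^2$. By Eq.~(\ref{center}) this mean is within $6\epsilon t$ of $t$. Chebyshev's inequality gives
\begin{equation}\label{tail}
\|T_K\|_1=\mathrm{Tr}\,T_K\le\frac{2}{\epsilon^2t}|K|\le\frac4{\epsilon^2\beta}|K| .
\end{equation}

Second, put $t'=(1+7\epsilon)t$, which is at most $m$. Then
\begin{equation}\label{rank}
\mathrm{rank}\,W_K\le\binom{m+\lfloor t'\rfloor}{\lfloor t'\rfloor}\le\left(\frac{2em}{t'}\right)^{t'}\le(30\epsilon)^{-2(1+7\epsilon)t},
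\end{equation}
where we used $t'\ge5000\epsilon^2m$.

Third, let $x,y$ lie in different children. Then $|G_j(x,y)|\le(7\epsilon)^j\sqrt{G_j(x,x)G_j(y,y)}$, and the Cauchy-Schwarz inequality gives $|W_K(x,y)|\le(7\epsilon)^{(1-7\epsilon)t}$. Together with Eq.~(\ref{rank}), this yields
\begin{equation}\label{small}
\sqrt{\mathrm{rank}\,W_K}\;|W_K(x,y)|\le\left[\frac7{30}\,(210\epsilon^2)^{-7\epsilon}\right]^t\le2^{-t}\le2^{-\beta/2},
\end{equation}
because $\epsilon^{-14\epsilon}<3/2$ for $\epsilon\le1/200$.

For a matrix $A$ indexed by $K$, let $A^{\circ}$ be obtained by setting to zero all entries within the same child. Label the children by distinct binary strings of length $3m$. For each proper prefix $\omega$, let $K_{\omega0}$ and $K_{\omega1}$ be the unions of the children whose labels begin with $\omega0$ and $\omega1$. The matrix $W_K^\circ$ is the sum over $\omega$ of the $K_{\omega0}\times K_{\omega1}$ blocks of $W_K$ and their transposes. By Eq.~(\ref{small}), a block and its transpose contribute at most
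\begin{equation}
2\cdot2^{-\beta/2}\sqrt{|K_{\omega0}||K_{\omega1}|}\le2^{-\beta/2}\big(|K_{\omega0}|+|K_{\omega1}|\big)
\end{equation}
to the norm. Summing over the prefixes gives $\|W_K^\circ\|_1\le3m\,2^{-\beta/2}|K|$.

The matrix $T_K$ and its block diagonal part are positive semidefinite and have the same trace, so $\|T_K^\circ\|_1\le2\,\mathrm{Tr}\,T_K$. Altogether,
\begin{equation}\label{node}
\|G_K^\circ\|_1\le\zeta|K|,\qquad\zeta\equiv3m\,2^{-\beta/2}+\frac8{\epsilon^2\beta}.
\end{equation}
For fixed $\epsilon$, the number $\zeta$ tends to zero as $m\to\infty$.

\subsection{Summing over the nodes}

Two distinct points of $Q$ lie in different children of exactly one node. Hence $G-\mathbb I$ is the sum of the matrices $G_K^\circ$, extended by zeros, where $\mathbb I$ is the identity. Equation (\ref{node}) gives $\|G-\mathbb I\|_1\le L\zeta|Q|$. Using Eq.~(\ref{tail}) at the root $K=Q$, we get
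\begin{equation}
|Q|-\mathrm{rank}\,W_Q\le\|\mathbb I-W_Q\|_1\le(L+1)\zeta|Q| .
\end{equation}
The first inequality holds because $\mathbb I-W_Q$ has eigenvalue $1$ on the kernel of $W_Q$. For large $m$ we have $(L+1)\zeta\le1/2$, and so $|Q|\le2\,\mathrm{rank}\,W_Q$. Finally, by Eq.~(\ref{rank}),
\begin{equation}
|P|\le2k^L(30\epsilon)^{-3\beta}\le\epsilon^{-3\beta}
\end{equation}
once $m$ is large enough in terms of $\epsilon$. This is the bound in Lemma \ref{l1}.

\end{document}
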